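# Quantum Fisher Information and the Second Laws of Coherence with Exact, Infinite-Dimensional Catalysts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coherence cost of a state is known to be given by its quantum Fisher information (QFI) when many copies are prepared with a small error. We show that neither the many copies nor the error is needed if one may use a catalyst that is returned exactly and uncorrelated with the output. Inputs and outputs are finite-dimensional. The catalyst has finite energy variance, but it is infinite-dimensional and contains an ideal weight, whose energy is unbounded below. With such catalysts, time-translation covariant operations convert one copy of a pure state exactly into any state of smaller QFI, and into no state of larger QFI. For mixed inputs we find a complete set of second laws, valid for time translations and for every compact Lie group. If an arbitrarily weak pure seed may be consumed and the target may be depolarized arbitrarily slightly, conversion is possible if and only if a one-parameter family of QFI matrices does not increase. Examples show that the weight, the seed and the depolarization cannot be dropped. The main tool is a zero-error local simulation theorem for quantum statistical models with full-rank targets.

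---

A machine that works in a cycle must return to its initial state. Resource theories model it as a catalyst [1], and the conditions for catalytic state conversion play the role of second laws. For states without energetic coherence, these laws say that the Rényi free energies do not increase [2]. Coherence obeys further laws [3]. They can be isolated by making work free, so that the only remaining constraint is covariance under time translations.

In the many-copy regime this constraint is well understood. Marvian [4] showed that the coherence cost of a periodic state is proportional to its QFI. Pure-state conversion rates for compact Lie groups were found in [5]. Yamaguchi and Tajima [6] then proved that all mixed-state rates are determined by a one-parameter family of QFI matrices, together with the unbroken subgroup. This has since been combined with the free-energy constraint [7]. All these results concern infinitely many copies and approximate outputs.

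The corresponding laws for a cyclic machine have remained unclear. If the catalyst may become correlated with the output, coherence can be amplified and QFI is no constraint [8,9]. If it may not, QFI cannot increase, but the known results suggest that this is far from sufficient. Finite-dimensional pure catalysts are useless [10,11]. So are catalysts that become correlated with neither the system nor its environment [12].

Here we show that, for mixed infinite-dimensional catalysts, the Fisher informations are the only obstruction, up to the small allowances stated below. The asymptotic laws of [4,6] thereby become laws for a single copy. A machine can emit the target forever, with exactly independent outputs and no degradation.

*Exact catalysis*— Let $G$ be the time-translation group $\mathbb R$ or a compact Lie group. Each system carries a strongly continuous unitary representation on a separable Hilbert space, and we write $\mathcal U_g=U_g\cdot U_g^\dagger$. A channel is covariant if it intertwines these actions. A *catalyst* is a density operator $\omega$ with $\mathrm{Tr}\,\omega L^2<\infty$ for every generator $L$. We write $\rho\Rightarrow\sigma$ if some catalyst and some covariant channel satisfy

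$$\mathcal E(\rho\otimes\omega)=\sigma\otimes\omega .\tag{1}$$

This relation is transitive and compatible with tensor products. The catalyst may depend on $\rho$ and $\sigma$, and it may become correlated with the environment of $\mathcal E$. For $G=\mathbb R$ it may contain an ideal weight [13], that is, the space $L^2(\mathbb R)$ on which time acts by translation.

*Coherence cost of a single copy*— For $\rho=\sum_jp_j|j\rangle\langle j|$ with Hamiltonian $H$, the QFI is

$$F(\rho)=2\sum_{j,k}\frac{(p_j-p_k)^2}{p_j+p_k}|\langle j|H|k\rangle|^2 .$$

**Theorem 1.** *Let $G=\mathbb R$. Let $\psi$ be a pure state and $\sigma$ an arbitrary state, of finite-dimensional systems with arbitrary Hamiltonians. Then $\psi\Rightarrow\sigma$ holds if $F(\psi)>F(\sigma)$, and fails if $F(\psi)<F(\sigma)$.*

Thus $F(\sigma)$ is the infimum of the pure coherence that must be consumed to make one exact copy of $\sigma$. No periodicity is assumed, and the frequencies of the two systems may be unrelated.

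The idea is as follows. Without a catalyst, a pure state $\psi$ can be converted to a pure state $\phi$ only if its energy distribution is that of $\phi$ convolved with a probability measure [14]. A weight that is localized in time makes only short times relevant. A suitable convolution kernel then always exists, but it has negative parts. If the variance of $\psi$ is larger, high convolution powers of this kernel are almost positive, and a weight with broad energy tails absorbs what negativity remains. The weight gains variance in each round. Resetting it at random times makes its average state exactly stationary. The proof is in the Supplementary Material (SM). There is a classical precedent in [15], where independent noise turns an inequality between variances into second-order stochastic dominance.

*Second laws for mixed states*— Consider a smooth family of states through $\rho$, with derivatives $X_1,\dots,X_p$. For $z\in\mathbb C^p$ put $X_z=\sum_az_aX_a$. For $0<q<1$ define the Hermitian form $F_q(\rho)$ by

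$$F_q(\rho;z)=\sum_{j,k:\ p_j+p_k>0}\frac{|\langle j|X_z|k\rangle|^2}{qp_j+(1-q)p_k}.\tag{2}$$

These are the monotone metrics [16] used in [6]. In the presence of a symmetry the family is the orbit $\mathcal U_g(\rho)$. For time translations $F_{1/2}=F$.

We make two allowances, both controlled by a parameter $\epsilon\in(0,1)$. First, the target is replaced by $\sigma_\epsilon=(1-\epsilon)\sigma+\epsilon I/\mathrm{Tr}\,I$. Second, the machine consumes a *seed*

$$|\psi_\epsilon\rangle=\sqrt{1-\epsilon}\,|0\rangle+\sqrt\epsilon\,|1\rangle .$$

Here $|0\rangle$ is invariant. For $G=\mathbb R$, $|1\rangle$ is a level of nonzero energy. For compact $G$, $|1\rangle$ is a fixed unit vector $v$ with trivial stabilizer in a real orthogonal representation $\mathbb R^d$, and the seed lives in $\mathbb C\oplus\mathbb C^d$. Such a $v$ always exists: take the normalized identity matrix, on which a faithful orthogonal representation acts by left multiplication. As $\epsilon\to0$ the seed tends to a free state. Similar allowances are made in the thermodynamic second laws [2].

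**Theorem 2.** *Let $G$ be $\mathbb R$ or a compact Lie group, and let $\rho,\sigma$ be states of finite-dimensional systems. The following are equivalent:*

1. *$F_q(\rho)\ge F_q(\sigma)$ for all $q\in(0,1)$.*
2. *$\rho\otimes\psi_\epsilon\Rightarrow\sigma_\epsilon$ for all $\epsilon\in(0,1)$.*

*Moreover, suppose that $\sigma$ has full rank and that $F_q(\sigma)\le\lambda F_q(\rho)$ for some $\lambda<1$ and all $q\in(0,1)$. Then $\rho\otimes\psi_\epsilon\Rightarrow\sigma$ for all $\epsilon\in(0,1)$.*

The last statement can be applied to tensor powers. For full-rank targets, every rate below the optimum of [6] is then attained with zero error, using a catalyst and an arbitrarily weak seed. Unlike in thermodynamics, exact catalysis imposes no Rényi-type conditions beyond the many-copy ones.

The qualifications in these theorems are needed.

**Proposition 3.** *Let $G=\mathbb R$. Theorem 1 becomes false if the catalyst Hamiltonian must be bounded below. The implication $1\to2$ of Theorem 2 becomes false if $\sigma_\epsilon$ is replaced by $\sigma$, and also if the seed is omitted.*

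*Exact simulation of statistical models*— Theorem 2 rests on a result that involves no symmetry. Local asymptotic normality [17] converts one model into another approximately, on a neighborhood that shrinks with the number of copies. We show that the error can be removed entirely by making the number of input copies random.

**Theorem 4.** *Let $\rho_\theta,\sigma_\theta$ be smooth families of finite-dimensional states, with $\theta$ near $0\in\mathbb R^p$. At $\theta=0$, assume that the derivatives of $\rho_\theta$ are linearly independent, that $\sigma_0$ has full rank, and that $F_q(\sigma)\le\lambda F_q(\rho)$ for some $\lambda<1$ and all $q\in(0,1)$. Then there are an integer $m$, channels $\Lambda_j$, and a probability distribution $(c_j)_{j\ge0}$ with all moments finite, such that*

$$\sum_jjc_j<m,\qquad \sigma_\theta^{\otimes m}=\sum_jc_j\,\Lambda_j(\rho_\theta^{\otimes j})\tag{3}$$

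*for all $\theta$ in a neighborhood of $0$. Neither $c_j$ nor $\Lambda_j$ depends on $\theta$.*

Exact simulation from a random number of samples is familiar from Bernoulli factories [18]. Approximate simulation of tangent data was studied by Matsumoto [19]. Theorem 4 achieves exactness at the optimal, Fisher-information rate.

*Sketch of proof of Theorem 2*— Equation (3) has a random demand, whereas the machine receives a fixed supply. A stock of spare copies would occasionally run out if the demand were drawn independently of it. The remedy is to run Loynes' stationary queue [20] backwards.

**Lemma 5.** *Let $\rho$ be finite-dimensional and let $\Omega$ be any state. Suppose $\sum_jc_j\Lambda_j(\rho^{\otimes j}\otimes\Omega)=\tau$ with covariant channels $\Lambda_j$, where $c$ has all moments finite and mean less than an integer $N$. Then $\rho^{\otimes N}\otimes\Omega\Rightarrow\tau$.*

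*Proof.* Let $J,J_1,J_2,\dots$ be independent with law $c$, and put

$$K'=\sup_{r\ge0}\sum_{i=1}^r(J_i-N),\qquad K=\max(K'+J-N,\,0).$$

Then $K$ and $K'$ have the same law $\pi$, and all moments of $\pi$ are finite [21]. Hence $\omega=\bigoplus_k\pi_k\rho^{\otimes k}$ is a catalyst.

The machine reads its stock $K$ and draws $(J,K')$ from their conditional law given $K$. It holds $K+N\ge J+K'$ copies. It feeds $J$ of them and $\Omega$ to $\Lambda_J$, keeps $K'$, and discards the rest. Since $J$ and $K'$ are independent, the final state is exactly $\tau\otimes\omega$. ∎

The channels in Eq. (3) are not covariant and work only near $\theta=0$. Both defects are removed by measuring a pure reference state $\Omega$ whose reading always lies in the required neighborhood. One such state serves arbitrarily many repetitions of Eq. (3). It can therefore be made from the weak seeds, by the construction behind Theorem 1. A standard argument [22] then reduces the block to one copy. The SM gives the details.

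*Conclusion*— With exact, uncorrelated, infinite-dimensional catalysts, QFI is the zero-error coherence cost of one copy of any finite-dimensional state. Up to a weak seed and a slight depolarization, the family $F_q$ is a complete set of second laws for time translations and for compact Lie groups. We have not settled the boundary case $F(\psi)=F(\sigma)$, and we have not optimized the variance of the catalyst. We have also treated work as free. The laws for a cyclic machine that must pay for both work and coherence are not addressed here.

---

# Supplementary Material

**Contents**

- **Section A** reviews the Fisher informations and proves necessity in Theorems 1 and 2.
- **Section B** constructs the catalyst for pure states and proves Theorem 1.
- **Section C** converts one statistical model to another, approximately to second order.
- **Section D** removes the error and proves Theorem 4.
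- **Section E** proves Theorem 2.
- **Section F** proves Proposition 3.

## A. Quantum Fisher information: Preliminaries

For $q\in[0,1]$ and bounded $A$, let $\|A\|_{\rho,q}^2=q\,\mathrm{Tr}\rho AA^\dagger+(1-q)\mathrm{Tr}\rho A^\dagger A$. In any dimension define

$$F_q(\rho;z)=\sup_A\big\{2\,\mathrm{Re}\,\mathrm{Tr}(A^\dagger X_z)-\|A\|_{\rho,q}^2\big\}.\tag{A1}$$

Maximizing entry by entry recovers Eq. (2). We use the following properties.

1. **Convexity.** By Eq. (A1), $F_q$ is convex in $(\rho,X)$, convex in $q$, and jointly lower semicontinuous. In particular, its values at $q=0,1$ are the limits of its interior values.

2. **Monotonicity.** For a channel $\mathcal E$, the Schwarz inequality gives $\|\mathcal E^\dagger(A)\|_{\rho,q}\le\|A\|_{\mathcal E(\rho),q}$. Hence $F_q$ does not increase.

3. **Additivity.** For a product state, write $A$ as the sum of a constant, two centered one-body terms, and a remainder whose two partial expectations vanish. These four terms are orthogonal for $\|\cdot\|_{\rho\otimes\omega,q}$. Only the one-body terms pair with the derivative, so the supremum splits.

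4. **Finiteness.** For a catalyst, $L\sqrt\omega$ is Hilbert–Schmidt. The orbit is therefore differentiable in trace norm, and
$$|\mathrm{Tr}A^\dagger[L,\omega]|\le\|L\sqrt\omega\|_2\,\big(\|A\|_{\omega,0}+\|A\|_{\omega,1}\big).$$
Thus $F_q(\omega)$ is finite for $0<q<1$.

By properties 2–4, $\rho\Rightarrow\sigma$ implies $F_q(\rho)\ge F_q(\sigma)$. This proves necessity in Theorem 1. In Theorem 2, statement 2 gives $F_q(\rho)+F_q(\psi_\epsilon)\ge F_q(\sigma_\epsilon)$. Since $F_q(\psi_\epsilon)=O(\epsilon)$, lower semicontinuity gives statement 1.

## B. Exact catalysis of pure states (Proof of Theorem 1)

### B.1 A stationary family of distributions

We write $\hat\mu(t)=\int e^{-it\cdot x}\mu(dx)$ for measures on $\mathbb R^d$. The mass of $\mu$ is $\hat\mu(0)$, and $\mu_\pm$ are its positive and negative parts.

**Lemma 6.** *Let $h$ be smooth near $0\in\mathbb R^d$, with $h(-t)=\overline{h(t)}$ and $\log h(t)=-c|t|^2/2+O(|t|^3)$ for some $c>0$. For every small $t_0>0$ there are countably many probability densities $u_l$, positive measures $\nu_{ll'}$, and a probability distribution $\pi$, such that each $\hat u_l$ vanishes for $|t|>t_0$ and*

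$$h\hat u_l=\sum_{l'}\hat\nu_{ll'}\hat u_{l'},\qquad \sum_l\pi_l\hat\nu_{ll'}(0)=\pi_{l'},\qquad\sum_l\pi_l\int|x|^2u_l<\infty .\tag{B1}$$

*The first sum has at most two terms. If $h$ is radial, so are all $u_l$ and $\nu_{ll'}$.*

*Proof.* Rescale so that $c=1$. Take $t_0$ so small that, on $|t|\le2t_0$, $\log h$ is smooth and $|h|\le e^{-|t|^2/4}$. Let $0\le\zeta\le1$ be a smooth radial cutoff supported in this ball and equal to $1$ on $|t|\le t_0$. Define a real Schwartz function $k$ by $\hat k=\zeta h$. Let $k_\ell$ be its $\ell$-fold convolution power, with $k_0=\delta_0$. Let $\gamma$ be the standard Gaussian density, and set

$$s=d+3,\qquad M=12s+28,\qquad \|\mu\|_{(n)}=\int\Big(1+\frac{|x|}{\sqrt n}\Big)^M|\mu|(dx),\qquad C_0=\|\gamma\|_{(1)}+2 .$$

**Step 1: convolution powers are almost positive.** We claim that there is a constant $C$ with the following property. If $\mu$ is real, has mass one and satisfies $\|\mu\|_{(n)}\le C_0$, then for $\ell\ge n^2\ge1$,

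$$\|(k_\ell*\mu)_-\|_{(\ell)}\le C\ell^{-M/4},\qquad\|k_\ell*\mu\|_{(\ell)}\le C_0-2+C\ell^{-1/4}.\tag{B2}$$

Put $r=\ell^{-1/2}$ and $K(y)=\ell^{d/2}k_\ell(\sqrt\ell\,y)$. For $|r\tau|\le t_0$ we have $\hat K(\tau)=\exp[r^{-2}\log h(r\tau)]$. This expression is smooth in $(r,\tau)$ down to $r=0$, and each derivative is bounded by a polynomial in $\tau$ times $e^{-|\tau|^2/4}$. The region $|r\tau|>t_0$ contributes less than any power of $r$ to every Schwartz seminorm. Taylor's formula in $r$ therefore gives the Edgeworth expansion

$$K=\gamma\,(1+rP)+O(r^M)$$

in every Schwartz seminorm. Here $P$ is a real polynomial whose degree and coefficients are bounded independently of $\ell$.

Let $\tilde\mu$ be the image of $\mu$ under $x\mapsto x/\sqrt\ell$, and put $\eta=\ell^{-1/4}$. Then $\int|y|^i|\tilde\mu|\le C_0\eta^i$ for $0\le i\le M$. Expand $K(\cdot-y)$ in $y$ to order $M-1$. The remainder has $\|\cdot\|_{(1)}$-norm $O(|y|^M)$. For $|y|\le1$ this is Taylor's formula, and for $|y|>1$ each term separately obeys the bound. Hence

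$$K*\tilde\mu=\gamma\,(1+\eta P')+O(\eta^M)$$

in $\|\cdot\|_{(1)}$, where $P'$ again has bounded degree and coefficients. The first term is nonnegative on a ball whose radius grows as a power of $1/\eta$. Outside that ball its norm is smaller than any power of $\eta$. This proves Eq. (B2).

**Step 2: a density that absorbs negativity.** Let $p_1$ be a radial Schwartz probability density with $\hat p_1$ supported in the unit ball. Let $p$ be its convolution with the probability density proportional to $(1+|x|^2)^{-s/2}$. For $\delta\le\min(1,t_0)$ put $u(x)=\delta^dp(\delta x)$. Then $u$ has a finite second moment, $\hat u$ vanishes for $|t|>t_0$, and

$$(1+\delta|y|)^{-s}\le\frac{u(x-y)}{u(x)}\le(1+\delta|y|)^s .\tag{B3}$$

For $\mu$ as in Step 1, the Cauchy–Schwarz inequality gives $\int(1+|y|)^{-s}\mu_+\cdot\int(1+|y|)^s\mu_+\ge1$. Together with Eq. (B3), this yields

$$C_0^{-1}n^{-s/2}u\le u*\mu_+\le C_0n^{s/2}u,\qquad u*\mu_-\le n^{s/2}\|\mu_-\|_{(n)}\,u .\tag{B4}$$

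Apply Eq. (B2) to $\mu=\delta_0$, and then Eq. (B4) to $\mu=k_\ell$ with $n=\ell$. For all $\ell$ beyond some $\ell_0$ that does not depend on $\delta$, we get

$$\frac{(1+\ell)^{-s/2}}{2C_0}\,u\le u*k_\ell\le2C_0(1+\ell)^{s/2}u .\tag{B5}$$

For fixed $\ell$, Eq. (B3) shows that $(u*k_\ell)/u\to1$ uniformly as $\delta\to0$. We fix $\delta$ so small that Eq. (B5) holds for all $\ell\ge0$.

**Step 3: resets.** Let $n_0=1$ and let $n_1$ be a large integer. For $j\ge1$ put $n_{j+1}=n_j^2$ and $\beta_j=n_j^{-5}$. Starting from $\mu_0=\delta_0$, define

$$\alpha_j=k_{n_j}*\mu_{j-1},\qquad \nu_j=(1-\beta_j)\frac{(\alpha_j)_+}{\int(\alpha_j)_+},\qquad\mu_j=\frac{\alpha_j-\nu_j}{\beta_j}.$$

Each $\mu_j$ has mass one, and

$$\mu_j-\alpha_j=(\beta_j^{-1}-1)\Big(\alpha_j-\frac{(\alpha_j)_+}{\int(\alpha_j)_+}\Big).$$

Note that $\int(\alpha_j)_+=1+\int(\alpha_j)_-$. If $\|\mu_{j-1}\|_{(n_{j-1})}\le C_0$, Eq. (B2) therefore gives $\|\mu_j-\alpha_j\|_{(n_j)}=O(n_j^{5-M/4})$, with a constant independent of $j$. Since $M/4=3s+7$, induction shows that for large $n_1$,

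$$\|\mu_j\|_{(n_j)}\le C_0,\qquad\|(\mu_j)_-\|_{(n_j)}\le n_j^{-3s-1}.$$

The labels $l$ are the pairs $(j,\ell)$ with $j\ge0$ and $0\le\ell<n_{j+1}$. Put $u_{j,\ell}=u*k_\ell*\mu_j$, which has mass one. For $j=0$ it is positive by Eq. (B5). For $j\ge1$, Eqs. (B4) and (B5) give

$$u_{j,\ell}\ge\Big(\frac{n_j^{-3s/2}}{2C_0^2}-2C_0\,n_j^{3s/2}\,n_j^{-3s-1}\Big)u>0$$

when $n_1$ is large.

By construction, $k*u_{j,\ell}=u_{j,\ell+1}$ if $\ell+1<n_{j+1}$. At the last value of $\ell$,

$$k*u_{j,\ell}=\beta_{j+1}u_{j+1,0}+\nu_{j+1}*u_{0,0}.$$

This is the first identity in Eq. (B1).

Give the label $(j,\ell)$ the weight $w_j=\beta_1\cdots\beta_j$, with $w_0=1$. These weights are stationary, because the total flow into $(0,0)$ is $\sum_j(w_j-w_{j+1})=1$. The second moment of $u_{j,\ell}$ is $O(n_{j+1})$, and

$$\sum_jw_jn_{j+1}^2\le n_1^2+\sum_{j\ge1}n_j^{-1}<\infty .$$

Normalizing the weights gives $\pi$. Every step preserves radial symmetry. ∎

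### B.2 The catalyst

For compact $G$, let $G$ act on $\mathbb R^d\ni v$ as in the main text. For $G=\mathbb R$, take $d=1$, $v=0$ and the action by translations. In both cases $G$ acts unitarily on $L^2(\mathbb R^d)$. Put $b(g)=gv-v$, and let $\chi_\xi(g)=\langle\xi|U_g|\xi\rangle$ for a pure state $\xi$.

**Lemma 7.** *Let $\psi,\phi$ be pure states with $\chi_\psi(g)=h(b(g))\chi_\phi(g)$ whenever $|b(g)|$ is small. Assume that $h$ is as in Lemma 6, and is radial if $G$ is compact. Then $\psi\Rightarrow\phi$.*

*Proof.* Let $\xi_l\in L^2(\mathbb R^d)$ be the wave function with momentum amplitude $\sqrt{u_l}$, translated to $v$. Then $U_g\xi_l$ is the same wave function translated to $gv$, so $\chi_{\xi_l}=\hat u_l\circ b$. Also

$$\|U_g\xi_l-\xi_l\|^2\le|b(g)|^2\int|x|^2u_l .$$

By Eq. (B1), $\omega=\bigoplus_l\pi_l|\xi_l\rangle\langle\xi_l|$ is therefore a catalyst.

The function $\hat\nu_{ll'}\circ b$ is positive definite on $G$, because $\hat\nu_{ll'}(b(g^{-1}g'))=\hat\nu_{ll'}(g'v-gv)$. It is thus the characteristic function of an unnormalized vector $\eta_{ll'}$ in some representation. By Eq. (B1), the vectors

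$$\psi\otimes\xi_l\qquad\text{and}\qquad\bigoplus_{l'}\phi\otimes\xi_{l'}\otimes\eta_{ll'}$$

have the same characteristic function on all of $G$. Indeed, both functions vanish when $|b(g)|>t_0$. As in [10], there is then an intertwining isometry, defined on the cyclic subspace of the first vector, that maps it to the second.

The machine reads $l$ and measures the projection onto this cyclic subspace. It applies the isometry, records $l'$, and discards the system carrying $\eta_{ll'}$. The other outcome has probability zero, and there it may apply any covariant channel. For compact $G$ it prepares an invariant state. For $G=\mathbb R$ it measures the position $y$ of the weight and applies $\mathcal U_y$ to a fixed state.

The label moves from $l$ to $l'$ with probability $\hat\nu_{ll'}(0)$. By stationarity the output is $\phi\otimes\omega$. ∎

*Proof of Theorem 1.* By Theorem 3 of [4], $\sigma$ has a finite-dimensional purification $\phi$, with a non-interacting ancilla Hamiltonian, whose energy variance is $F(\sigma)/4$. Shift the Hamiltonians so that $\psi$ and $\phi$ have zero mean energy. Then $h=\chi_\psi/\chi_\phi$ satisfies the hypothesis of Lemma 6 with $c=(F(\psi)-F(\sigma))/4>0$. Apply Lemma 7 and discard the ancilla. Necessity was shown in Section A. ∎

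## C. Conversion of statistical models to second order

In this section and the next we assume the hypotheses of Theorem 4. Write $\rho=\rho_0$, $\sigma=\sigma_0$, $X_a=\partial_a\rho_\theta|_0$ and $Y_a=\partial_a\sigma_\theta|_0$.

### C.1 Reductions

Replace $\rho_\theta$ by $(1-\eta)\rho_\theta+\eta\tau$, where the state $\tau>0$ has simple spectrum and commutes with $\rho$. A channel performs this replacement. For small $\eta>0$ the new base state is positive with simple spectrum.

For small $\eta$ the new model also satisfies $F_q(\rho;z)>F_q(\sigma;z)$ for all $q\in[0,1]$ and $|z|=1$. Otherwise, compactness and property 1 would give $q$ and $z$ for which the original model obeys

$$F_q(\rho;z)\le F_q(\sigma;z)\le\lambda F_q(\rho;z).$$

The middle term is finite, so $F_q(\rho;z)=0$. This contradicts $X_z\ne0$.

Similarly, replace $\sigma_\theta$ by $(\sigma_\theta-\eta'\tau')/(1-\eta')$, from which a channel recovers $\sigma_\theta$. Here $\tau'$ has simple spectrum and commutes with $\sigma$, and $\eta'$ is small. By continuity we may thus assume that $\rho$ and $\sigma$ are positive with simple spectrum, and that for some $r>1$,

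$$r^2F_q(\sigma)\le F_q(\rho)\qquad(0\le q\le1).\tag{C1}$$

Finally, fix an informationally complete measurement on one input copy. Since the $X_a$ are independent, its outcomes can be labeled by vectors $x\in\mathbb R^p$ with $\mathbb E_\theta x=\theta+O(|\theta|^2)$. We take $\mathbb E_\theta x$ as the new parameter. First derivatives are unchanged, and now

$$\mathbb E_\theta\,x=\theta .\tag{C2}$$

### C.2 Approximate conversion

The fact that the family $F_q$ governs conversions between Gaussian models is due to [6]. We give a short proof of the direction we need. The next lemma is closely related to the interpolation theorem of [23].

**Lemma 8.** *There is a Hermiticity-preserving linear map $\Gamma$ from output operators to input operators such that, for all $B$, all $a$ and $q=0,1$,*

$$\mathrm{Tr}\,\rho\,\Gamma(B)=0,\qquad\mathrm{Tr}\,X_a\Gamma(B)=r\,\mathrm{Tr}\,Y_aB,\qquad\|\Gamma(B)\|_{\rho,q}\le\|B\|_{\sigma,q}.$$

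*Proof.* By Eq. (A1), $\sqrt{F_q}$ is the norm dual to $\|\cdot\|_{\rho,q}$. Fix $B$ and $q\in[0,1]$. By Eq. (C1), the functional $X_z\mapsto r\,\mathrm{Tr}B^\dagger Y_z$ has norm at most $\|B\|_{\sigma,q}$. The Riesz theorem then gives an operator $A(B,q)$ with $\mathrm{Tr}X_aA=r\,\mathrm{Tr}Y_aB$ and $\|A\|_{\rho,q}\le\|B\|_{\sigma,q}$.

Call a linear map $\Gamma$ admissible if it satisfies the middle condition of the lemma. Let $Q_i^\Gamma(B)=\|\Gamma B\|_{\rho,i}^2-\|B\|_{\sigma,i}^2$. The pairs of Hermitian forms that dominate $(Q_0^\Gamma,Q_1^\Gamma)$ for some admissible $\Gamma$ form a convex set. It is closed, since an upper bound on $Q_0^\Gamma$ bounds $\Gamma$.

Suppose that $(0,0)$ is not in this set. Separation gives positive semidefinite matrices $P_0,P_1$ on the space of output operators such that $\mathrm{Tr}P_0Q_0^\Gamma+\mathrm{Tr}P_1Q_1^\Gamma>0$ for every admissible $\Gamma$. Diagonalize them simultaneously by congruence:

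$$P_0=\sum_k(1-q_k)|B_k\rangle\langle B_k|,\qquad P_1=\sum_kq_k|B_k\rangle\langle B_k|,$$

with $q_k\in[0,1]$ and linearly independent $B_k$. The inequality becomes

$$\sum_k\big(\|\Gamma B_k\|_{\rho,q_k}^2-\|B_k\|_{\sigma,q_k}^2\big)>0 .$$

It fails for an admissible map with $\Gamma B_k=A(B_k,q_k)$.

Hence some admissible $\Gamma$ contracts both norms. Averaging it with $B\mapsto\Gamma(B^\dagger)^\dagger$ makes it Hermiticity preserving. Subtracting $\mathrm{Tr}[\rho\Gamma(B)]\,I$ centers it. Both steps preserve the other conditions. ∎

We use quantum local asymptotic normality in the following form.

**Theorem (Kahn and Guţă [17]).** *Let $\rho>0$ have simple spectrum. For Hermitian $A$ with $\mathrm{Tr}\rho A=0$, let $\Phi(A)$ be canonical fields with $[\Phi(A),\Phi(A')]=\mathrm{Tr}\rho[A,A']$. They describe finitely many bosonic modes and classical variables. For traceless Hermitian $X$, let $\mathcal G(\rho,X)$ be the Gaussian state in which $\Phi(A)$ has mean $\mathrm{Tr}XA$ and variance $\mathrm{Tr}\rho A^2$. There are channels, independent of $X$, that take $(\rho+X/\sqrt n)^{\otimes n}$ to $\mathcal G(\rho,X)$ and back. Their trace-norm errors tend to zero uniformly on bounded sets of $X$.*

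Put $\Gamma'=\Gamma/\sqrt r$. On $\sigma$-centered operators the form $\mathrm{Tr}\,\sigma B^\dagger B'-\mathrm{Tr}\,\rho\,\Gamma'(B)^\dagger\Gamma'(B')$ is positive definite. It is therefore the two-point function of a centered Gaussian ancilla, with fields $\Phi_{\rm anc}$.

The fields $\Phi(\Gamma'B)+\Phi_{\rm anc}(B)$ have the commutation relations and the covariance associated with $\sigma$. Keep their bosonic modes and measure their classical variables. The outcomes always have a density, because the ancilla makes their characteristic function integrable. This channel takes $\mathcal G(\rho,X_w)$ to $\mathcal G(\sigma,\sqrt r\,Y_w)$ for all $w\in\mathbb R^p$.

Set $m=\lceil rn\rceil$, $\varrho_w=\rho_{w/\sqrt n}^{\otimes n}$ and $\varsigma_w=\sigma_{w/\sqrt n}^{\otimes m}$. Composing the three channels gives $\Lambda^{(n)}$ with

$$\sup_{|w|\le1}\|\Lambda^{(n)}(\varrho_w)-\varsigma_w\|_1\to0 .\tag{C3}$$

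The $O(1/n)$ nonlinear terms of the single-copy models are negligible here, by Eq. (C4) below.

### C.3 Improving the approximation

For Hermitian $Z$ and a state $\tau>0$, let $R_\tau(Z)=(\mathrm{Tr}Z\tau^{-1}Z)^{1/2}$. This Hilbert norm dominates $\|Z\|_1$. It contracts under channels, by property 2 with $q=0$.

In a derivative of a product of states, terms in which different sets of factors are differentiated are orthogonal for $R$. This has two consequences. First, the $w$-derivatives of $\varrho_w$ and $\varsigma_w$ up to order three are bounded in trace norm, uniformly in $n$ and $|w|\le1$. Second, for states whose eigenvalues are bounded below,

$$\|\tau^{\otimes n}-\tau'^{\otimes n}\|_1\le C\sqrt n\,\|\tau-\tau'\|_1 .\tag{C4}$$

By the first fact and finite differences, Eq. (C3) implies that the first and second derivatives of $\Lambda^{(n)}(\varrho_w)-\varsigma_w$ at $w=0$ tend to zero in trace norm.

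**Lemma 9.** *The channels can be chosen so that $E_\theta=\sigma_\theta^{\otimes m}-\Lambda^{(n)}(\rho_\theta^{\otimes n})$ satisfies, at $\theta=0$,*

$$E=0,\qquad R_{\sigma^{\otimes m}}(\partial_aE)^2=o(n),\qquad\|\partial_a\partial_bE\|_1=o(n).$$

*Proof.* Write $\varrho=\varrho_0$ and $\varsigma=\varsigma_0$. In this proof derivatives are taken with respect to $w$.

**Step 1: the base point.** We use the filter of [24]. Let $\tau=\Lambda^{(n)}(\varrho)$, $\Delta=(\tau-\varsigma)_+$ and $W=\varsigma^{1/2}(\varsigma+\Delta)^{-1/2}$. Then $W^\dagger W\le I$ and $W\tau W^\dagger\le\varsigma$. With $A=(I-W)^\dagger(I-W)$,

$$\mathrm{Tr}\,\tau A\le\mathrm{Tr}(\varsigma+\Delta)(2I-W-W^\dagger)\le2\,\mathrm{Tr}\Delta\to0 .$$

Let $\tau_*$ be the normalization of $\varsigma-W\tau W^\dagger$, or any state if this operator vanishes. The channel

$$\mathcal N(Z)=WZW^\dagger+\mathrm{Tr}[(I-W^\dagger W)Z]\,\tau_*$$

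maps $\tau$ to $\varsigma$. It moves any state $\tau'$ by at most $4(\mathrm{Tr}\,\tau'A)^{1/2}$ in trace norm. Since $0\le A\le4I$, the Cauchy–Schwarz inequality gives

$$\mathrm{Tr}\,\Lambda^{(n)}(\varrho_w)A\le R_\varrho(\varrho_w)\,(4\,\mathrm{Tr}\,\tau A)^{1/2}.$$

Here $R_\varrho(\varrho_w)^2=(1+O(1/n))^n$ is bounded. So after composing with $\mathcal N$, Eq. (C3) still holds and $\Lambda^{(n)}(\varrho)=\varsigma$.

**Step 2: an intermediate norm.** Let $Z=\Lambda^{(n)}(\partial_a\varrho)-\partial_a\varsigma$. Then $\|Z\|_1\to0$ and $R_\varsigma(Z)=O(1)$. Define the Hilbert norm $N$ by $N(Z)^2=\mathrm{Tr}\,Z\varsigma^{-1/2}Z\varsigma^{-1/2}$, and note that $N\le R_\varsigma$. We claim that $N(Z)\to0$.

Write $\partial_a\varrho=\varrho^{1/2}S\varrho^{1/2}$. The operator $S$ is $n^{-1/2}$ times a sum of $n$ centered one-body terms, so $\mathrm{Tr}\varrho S^4=O(1)$. Split $S$ spectrally at $|S|=L$. This gives $\partial_a\varrho=X'+X''$, with $\pm X'\le L\varrho$ and $R_\varrho(X'')=O(1/L)$. Both bounds survive the channel, and $\partial_a\varsigma$ has a similar splitting. Hence $Z=Z'+Z''$, with $\pm Z'\le2L\varsigma$ and $R_\varsigma(Z'')=O(1/L)$. Therefore

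$$N(Z)^2\le2L\|Z\|_1+N(Z)N(Z'')\le2L\|Z\|_1+O(1/L).$$

Letting $n\to\infty$ and then $L\to\infty$ proves the claim.

**Step 3: smoothing.** Let $\mathcal D_\kappa(Z)=\mathbb E[\varsigma^{iT}Z\varsigma^{-iT}]$, where $T$ is a centered Gaussian of variance $2\kappa$. This channel fixes $\varsigma$. Let $s_j$ be the eigenvalues of $\varsigma$ and put $y_{jk}=\log(s_j/s_k)$. Then

$$R_\varsigma(\mathcal D_\kappa Z)^2=\sum_{j,k}\frac{|Z_{jk}|^2}{\sqrt{s_js_k}}\cosh(y_{jk}/2)\,e^{-2\kappa y_{jk}^2}\le e^{1/(32\kappa)}N(Z)^2 .$$

The unitary $\varsigma^{it}$ is a tensor power. Orthogonality and Eq. (C4) therefore give, uniformly in $n$,

$$R_\varsigma(\mathcal D_\kappa\partial_a\varsigma-\partial_a\varsigma)=O(\sqrt\kappa),\qquad\sup_{|w|\le1}\|\mathcal D_\kappa\varsigma_w-\varsigma_w\|_1=O(\sqrt\kappa).$$

Compose with $\mathcal D_{\kappa_n}$, where $\kappa_n\to0$ sufficiently slowly. The base point remains exact and the first-derivative error tends to zero in $R_\varsigma$. Equation (C3) persists, so the second-derivative error tends to zero in trace norm. Returning to $\theta=w/\sqrt n$ proves the lemma. ∎

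## D. Removing the error (Proof of Theorem 4)

For a real Schwartz function $f(\theta)=\int\tilde f(\xi)e^{i\xi\cdot\theta}d\xi$, let $[f]_i=\int|\tilde f(\xi)|(1+|\xi|^2)^id\xi$. The next lemma applies the Poisson estimator [25] to each Fourier mode.

**Lemma 10.** *There are weights $w_j\ge0$ and functions $g_j$ of $j$ measurement outcomes, with values in $[-1,1]$, such that*

$$f(\theta)=\sum_jw_j\,\mathbb E_\theta g_j,\qquad\sum_jj^iw_j\le C_i[f]_i\quad(i=0,1,2,\dots).$$

*The constants depend only on the measurement in Eq. (C2).*

*Proof.* Put $s=1+|\xi|^2$, and let $a$ bound $|x|^2$. By Eq. (C2),

$$e^{i\xi\cdot\theta}=\sum_j\mathbb E_\theta\Big[e^{-s}\frac{s^j}{j!}\prod_{l=1}^j\Big(1+\frac{i\xi\cdot x_l}{s}\Big)\Big].$$

Each factor of the product has modulus at most $1+a/s$. The bracket is thus bounded by $e^a\,\mathrm{Poi}_{s+a}(j)$, where $\mathrm{Poi}$ denotes the Poisson distribution. Take $w_j=e^a\int|\tilde f|\,\mathrm{Poi}_{s+a}(j)\,d\xi$. Define $w_jg_j$ as the real part of the integral of the bracket against $\tilde f$. The moment bounds follow from those of the Poisson distribution. ∎

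**Lemma 11.** *Let $B_\theta>0$ be a smooth family of matrices with constant trace $\beta\le1$. Near $\theta=0$ we can write $B_\theta=\sum_jc_j\Lambda_j(\rho_\theta^{\otimes j})$, with channels $\Lambda_j$ and weights $c_j\ge0$ that have sum $\beta$ and all moments finite, such that*

$$\sum_jjc_j\le C\Big(1+\sum_a\mathrm{Tr}(\partial_aB\,B^{-1}\partial_aB)+\sum_{a,b}\|\partial_a\partial_bB\|_1\Big)\Big|_{\theta=0}.$$

*The constant $C$ is independent of the family $B_\theta$ and of its dimension.*

*Proof.* We use the following building block. Let $D$ be traceless and Hermitian with $\pm D\le\tau$, and let $w_j,g_j$ represent $f$ as in Lemma 10. With weight $w_j\mathrm{Tr}\,\tau$, measure $j$ copies and prepare the state $(\tau+g_jD)/\mathrm{Tr}\,\tau$. This produces

$$f(\theta)D+\Big(\sum_jw_j\Big)\tau .$$

Call the second term the offset. It is at most $C_0[f]_0\,\tau$, with $C_0$ from Lemma 10. The cost of the block, meaning its contribution to $\sum_jjc_j$, is at most $C_1[f]_1\mathrm{Tr}\,\tau$.

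We now cover the Taylor expansion of $B_\theta-B$ by finitely many blocks, where $B=B_0$. Fix a smooth compactly supported function $\zeta$ that equals $1$ near $0$.

**Linear terms.** Fix $a$ and take the spectral decomposition $B^{-1/2}\partial_aB\,B^{-1/2}=\sum_ks_k\Pi_k$. Put $t_k=\mathrm{Tr}B\Pi_k$ and

$$D_k=B^{1/2}\Pi_kB^{1/2}-\frac{t_k}{\beta}B,\qquad\tau_k=B^{1/2}\Pi_kB^{1/2}+\frac{t_k}{\beta}B .$$

Then $D_k$ is traceless, $\pm D_k\le\tau_k$ and $\sum_k\tau_k=2B$. Since $\sum_ks_kt_k=0$, we also have $\sum_ks_kD_k=\partial_aB$.

For $s_k\neq0$ use the function $f_k(\theta)=s_k\theta_a\,\zeta(|s_k|\theta/\eta_0)$. By scaling, $[f_k]_0=O(\eta_0)$ and $[f_k]_1=O(\eta_0+s_k^2/\eta_0)$. Choose the constant $\eta_0$, independently of $B$, so that the offsets summed over $a$ and $k$ are at most $B/2$. The cost for each $a$ is then at most a constant times

$$\sum_kt_k(1+s_k^2)=\beta+\mathrm{Tr}(\partial_aB\,B^{-1}\partial_aB).$$

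**Quadratic terms.** Use $D=\partial_a\partial_bB$, $\tau=|D|$ and $f=\frac12\theta_a\theta_b\,\zeta(\theta/\delta)$. Then $[f]_0=O(\delta^2)$ and $[f]_1=O(1)$. The cost is $O(\|D\|_1)$.

**Remainder.** Expand the remainder in a basis of traceless Hermitian matrices $D_i$, and take $\tau_i=|D_i|$. The coefficients are smooth and $O(|\theta|^3)$. After multiplication by $\zeta(\theta/\delta)$ they have the form $\delta^3f_\delta(\theta/\delta)$, where $f_\delta$ has fixed compact support and derivatives bounded uniformly in $\delta$. The offsets are thus $O(\delta^3)$ and the cost is $O(\delta)$, with constants that may depend on the family.

Since $B>0$, we can choose $\delta$ so small that the last two groups of offsets sum to at most $B/2$ and the remainder costs at most $1$. Then $B$ minus all the offsets is a constant positive semidefinite operator. We prepare it using no copies. The sum of all these procedures equals $B_\theta$ wherever all the cutoffs equal $1$. Grouping them by the number of copies used gives $c_j$ and $\Lambda_j$. ∎

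*Proof of Theorem 4.* Take $\Lambda^{(n)}$ from Lemma 9, fix $\eta\in(0,1)$, and put

$$B_\theta=\sigma_\theta^{\otimes m}-(1-\eta)\Lambda^{(n)}(\rho_\theta^{\otimes n})=\eta\,\sigma_\theta^{\otimes m}+(1-\eta)E_\theta .$$

This family has trace $\eta$. It is positive near $\theta=0$, because $B_0=\eta\,\sigma^{\otimes m}$. By Lemmas 9 and 11, it can be produced exactly at cost at most $C'\eta n+o(n)/\eta$, where $C'$ is independent of $\eta$ and $n$.

Add the procedure that applies $\Lambda^{(n)}$ with probability $1-\eta$. This gives the identity in Eq. (3), with

$$\sum_jjc_j\le n+C'\eta n+o(n)/\eta .$$

Choose $\eta$ with $C'\eta<(r-1)/2$, and then take $n$ large. The right side is then less than $rn\le m$. ∎

## E. The second laws (Proof of Theorem 2)

Section A proved $2\to1$. By convexity, statement 1 gives $F_q(\sigma_\epsilon)\le(1-\epsilon)F_q(\rho)$, and $\sigma_\epsilon$ has full rank. It therefore suffices to prove the last assertion of the theorem.

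**Local simulation.** Let $\mathfrak k$ be the Lie algebra of the stabilizer of $\rho$. The form $F_q(\rho)$ vanishes on $\mathfrak k$, and hence so does $F_q(\sigma)$. Thus $\exp\mathfrak k$ fixes $\sigma$ as well. Every $g$ near the identity can be written as $e^\theta e^A$, with $A\in\mathfrak k$ and $\theta$ in a fixed complement of $\mathfrak k$. Theorem 4 applies to the parameter $\theta$ and gives

$$\mathcal U_g(\sigma)^{\otimes m}=\sum_jc_j\Lambda_j\big(\mathcal U_g(\rho)^{\otimes j}\big)\tag{E1}$$

for all $g$ in a symmetric neighborhood $\mathcal V$ of the identity. If the complement is zero, take $m=1$ and $c_0=1$, and let $\Lambda_0$ prepare $\sigma$.

Independent repetitions give Eq. (E1) with $m$ replaced by any multiple $N$ of $m$. The mean number of copies stays below $N$, and the neighborhood $\mathcal V$ does not change.

**Covariance.** Let $\varphi$ be a real, smooth, normalized radial function supported in $|y|<\delta$. Put $\Omega=\varphi(\cdot-v)\in L^2(\mathbb R^d)$, and measure its position $y$. For $G=\mathbb R$ set $x=y$. For compact $G$ draw $x$ from Haar measure conditioned on $|xv-y|<\delta$, or from Haar measure if this set is empty.

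This is a covariant measurement with outcome $x\in G$. On $\Omega$ it always gives $|xv-v|<2\delta$. Since $v$ has trivial stabilizer, we can fix $\delta$ so small that this forces $x\in\mathcal V$.

Let $\tilde\Lambda_j$ perform this measurement and then apply $\mathcal U_x\circ\Lambda_j\circ\mathcal U_{x^{-1}}$ to the copies. This channel is covariant. Equation (E1) with $g=x^{-1}$ gives

$$\sum_jc_j\tilde\Lambda_j(\rho^{\otimes j}\otimes\Omega)=\sigma^{\otimes N}.$$

By Lemma 5, $\rho^{\otimes N}\otimes\Omega\Rightarrow\sigma^{\otimes N}$ for every multiple $N$ of $m$, always with the same $\Omega$.

**Making the reference.** We have $\chi_\Omega=(\varphi*\varphi)\circ b$, where $\varphi*\varphi$ is smooth and radial. For compact $G$,

$$\chi_{\psi_\epsilon}(g)=1-\epsilon+\epsilon\langle v,gv\rangle=1-\tfrac\epsilon2|b(g)|^2 .$$

The function $h(t)=(1-\epsilon|t|^2/2)^N/(\varphi*\varphi)(t)$ is radial and satisfies the hypothesis of Lemma 6 for large $N$. For $G=\mathbb R$, center the energy of the seed and take $h=\chi_{\psi_\epsilon}^N/\chi_\Omega$. In both cases Lemma 7 gives $\psi_\epsilon^{\otimes N}\Rightarrow\Omega$. Writing $\rho'=\rho\otimes\psi_\epsilon$, we conclude that $\rho'^{\otimes N}\Rightarrow\sigma^{\otimes N}$ with some catalyst $\omega$.

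**One copy.** Following [22], use the catalyst

$$\frac1N\bigoplus_{i=0}^{N-1}\rho'^{\otimes i}\otimes\sigma^{\otimes(N-1-i)}\otimes\omega .$$

For $i<N-1$ the machine stores its input, releases one $\sigma$, and increases $i$. For $i=N-1$ it converts its $N$ copies of $\rho'$, releases one $\sigma$, and sets $i=0$. This proves $\rho\otimes\psi_\epsilon\Rightarrow\sigma$. ∎

## F. Necessity of the qualifications (Proof of Proposition 3)

Write $\rho_t=\mathcal U_t(\rho)$ and $\mathrm{Fid}(\rho,\rho')=\|\sqrt\rho\sqrt{\rho'}\|_1^2$. Fidelity is multiplicative and does not decrease under channels. In two of the three cases we derive the additional law

$$\mathrm{Fid}(\rho,\rho_t)\le\mathrm{Fid}(\sigma,\sigma_t)\qquad\text{for all }t.\tag{F1}$$

**The weight.** Suppose the catalyst Hamiltonian $H$ is bounded below. Then $\mathrm{Tr}\,\omega e^{-iHt}$ is the continuous boundary value of a nonzero analytic function on a half-plane, so it vanishes on no interval. Since $\mathrm{Fid}(\omega,\omega_t)\ge|\mathrm{Tr}\,\omega e^{-iHt}|^2$, Eq. (1) implies Eq. (F1) on a dense set. By continuity it holds everywhere.

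The qubit $\sqrt{2/3}\,|0\rangle+\sqrt{1/3}\,|1\rangle$ has arbitrarily large QFI when its gap is large, but it never becomes orthogonal to itself. With such catalysts it therefore cannot be converted to $(|0\rangle+|1\rangle)/\sqrt2$ with any nonzero gap.

**The depolarization.** Let $\rho=\frac12\psi\oplus\frac12|0\rangle\langle0|$, where $\psi$ is pure and $|0\rangle$ is an additional energy level. Let $\phi$ be pure with $0<F(\phi)<F(\psi)/2$. Pure states have $F_q=F/(4q(1-q))$, so $F_q(\phi)<F_q(\rho)$ for all $q$.

Suppose $\rho\otimes\psi_\epsilon\Rightarrow\phi$, and run the machine $n$ times. Its output $\phi^{\otimes n}$ is pure. The same output must therefore result from the component of the input in which every copy of $\rho$ is in $|0\rangle$. Thus $nF(\phi)\le nF(\psi_\epsilon)+F(\omega)$ for all $n$. This is false for small $\epsilon$.

**The seed.** We show that Eq. (1) implies Eq. (F1) whenever $\rho$ has full rank. Let $K$ range over the operators on the catalyst obtained as system matrix elements of the Kraus operators of $\mathcal E$. Let $P_t$ be the support projection of $\omega_t$. Since $\rho_t>0$, every $K$ preserves the range of every $P_t$. We restrict the catalyst to the closed span of these ranges.

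The channel $T_s=\mathrm{Tr}_{\rm out}\,\mathcal E(\rho_s\otimes\cdot)$ fixes $\omega_s$. Its Kraus operators $K_i$ have the same linear span as the operators $K$, and

$$T_s^\dagger(P_t)-P_t=\sum_i[P_t,K_i]^\dagger[P_t,K_i].$$

The left side has zero expectation in $\omega_s$. So $[P_t,K]$ vanishes on the range of every $P_s$. Hence every $P_t$ belongs to the commutant $\mathcal A=\{K,K^\dagger\}'$. By covariance, $\mathcal A$ is invariant under time translations.

For a channel with a faithful invariant density operator, the commutant of the Kraus operators and their adjoints is a direct sum of type I factors [26]. Apply this to $T_0$ on the range of $P_0$, where that commutant is $P_0\mathcal AP_0$. It follows that the central support of $P_0$ in $\mathcal A$ is a sum of minimal central projections. By continuity, time translations fix each of them. So all $P_t$ have the same central support, which must be the identity.

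Every $\omega_t$ is therefore faithful on $\mathcal A'$, and the restrictions of $\omega$ and $\omega_t$ to $\mathcal A'$ have fidelity $f>0$. Repeated use of the machine accesses the catalyst only through $\mathcal A'$. Thus

$$\mathrm{Fid}(\sigma,\sigma_t)^n\ge f\,\mathrm{Fid}(\rho,\rho_t)^n$$

for all $n$, which gives Eq. (F1).

Finally, let $\rho$ and $\sigma$ be the same full-rank coherent qubit state, with gaps $2$ and $1$ respectively. Then $F_q(\sigma)=F_q(\rho)/4$. But at $t=\pi$ the input has returned to itself and $\sigma_\epsilon$ has not. So $\rho\Rightarrow\sigma_\epsilon$ fails for every $\epsilon\in(0,1)$. ∎
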